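# A scalar proof of consistency for correcting distributional shift across sites

Claude

*Autonomous unpublished manuscript*

Datasets from two sites can be aligned by transforming them until their maximum mean discrepancy (MMD) is smallest. Zhou, Singh, Johnson, and Wahba established consistency and convergence rates for this correction and for the accompanying test. The usual route to such results is a concentration inequality for a Hilbert space norm, made uniform over the transformations. We show that this inequality is unnecessary. The empirical MMD must be bounded from above at only one parameter, where a variance calculation suffices. At all other parameters it needs only a lower bound, and one fixed projection reduces that bound to a sum of independent real variables. The resulting proof has three short steps and gives all of the published rates.

multisite analysis | maximum mean discrepancy | witness function | consistency

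Measurements of one biomarker at two laboratories often differ in calibration and must be aligned before they are pooled. Zhou et al. (1), extending ref. 2, estimate the alignment by minimizing an empirical MMD, and they use the minimum to test whether any alignment exists. Their main quantitative result, Theorems 2 and 3 of ref. 1, gives consistency and rates for both procedures. The difficulty is that the transformation is fitted to the same observations to which it is applied.

The standard response is to bound the norm of the error in the kernel mean embedding at every point of a grid of parameters. The deviation bound of Gretton et al. (3) does this through symmetrization, Rademacher averages, and McDiarmid's inequality (4). Later work replaces symmetrization by a second moment calculation but keeps McDiarmid's inequality (5, 6), for which Pinelis's martingale inequality (7) can be substituted. One of these bounds combined with a grid is the simplest earlier route that we know. Coverings remain in use for minimum MMD estimation (8), and more general uniform bounds have been obtained through Gaussian complexities (9).

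In this paper, we remove the concentration of the norm from the argument. We keep the grid and the second moment calculation, and we use the population witness function (3) to pass to Hoeffding's scalar inequality (10). These tools are old. Excluding the points of a net by fixed scalar tests goes back to Le Cam (11) and has a counterpart in minimum distance estimation (12), and bounding a norm from below by a linear functional is standard. Our contribution is to observe that this one-sided bound is enough for both theorems. Briefly, we (*i*) record the reduction behind the identifiability condition, (*ii*) give the scalar proof of the consistency and testing theorems, and (*iii*) show separately that the logarithms in the rates can be removed when the Hölder coefficients are constant.

> **Significance**
>
> Before pooling data, an analyst needs to know that a fitted calibration has not merely matched noise. The guarantee for a kernel-based calibration method follows from two elementary probability inequalities. Every wrong calibration is exposed by the average of one fixed function of the measurements, so it is enough to control these averages.

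## Problem Setting

Sites $S$ and $T$ supply mutually independent observations $x_S^1,\dots,x_S^{n_S}\sim P_S$ and $x_T^1,\dots,x_T^{n_T}\sim P_T$. The candidate transformations $h^\lambda$ and $g^\theta$ are indexed by $\omega=(\lambda,\theta)\in\Omega=\Omega_\lambda\times\Omega_\theta\subset\mathbb R^d$. We write $|\cdot|$ for the maximum norm on parameters. Let $\mathcal K$ be a kernel with separable reproducing kernel Hilbert space $\mathcal H$, and put $\phi(x)=\mathcal K(x,\cdot)$. All maps and estimators are taken to be measurable. Define

$$
\hat\mu(\omega)=\frac1{n_S}\sum_{i=1}^{n_S}\phi(h^\lambda(x_S^i))-\frac1{n_T}\sum_{j=1}^{n_T}\phi(g^\theta(x_T^j)),\qquad \mu(\omega)=\mathbb E\hat\mu(\omega). \tag{1}
$$

The empirical and population MMDs are $\hat M(\omega)=\|\hat\mu(\omega)\|$ and $M(\omega)=\|\mu(\omega)\|$. The estimator $\hat\omega$ minimizes $\hat M$, and the test statistic is $\hat M_{\rm best}=\hat M(\hat\omega)$. Put $\Delta=\inf_\Omega M$ and $n=\min(n_S,n_T)$.

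**Assumptions.** We use three regularity conditions.

- **A1.** The kernel is characteristic, and $\mathcal K(x,x)\le\kappa$ for all $x$.
- **A2.** The set $\Omega$ is compact and lies in a cube of side $D>0$.
- **A3.** There are $r>0$ and nonnegative functions $\ell_S\in L^1(P_S)$ and $\ell_T\in L^1(P_T)$ such that, for all arguments,

$$
\begin{aligned}
\|\phi(h^\lambda(x))-\phi(h^{\lambda'}(x))\|&\le\ell_S(x)\,|\lambda-\lambda'|^r,\\
\|\phi(g^\theta(x))-\phi(g^{\theta'}(x))\|&\le\ell_T(x)\,|\theta-\theta'|^r.
\end{aligned}
$$

Ref. 1 defers its assumptions to a supplement that was not available to us. We have therefore followed the conference version (2) as we recall it: a bounded kernel, bounded parameter sets, and Hölder continuity with constant coefficients. Different exponents at the two sites are covered by taking the smaller one. Closedness of $\Omega$ is not needed for the rates (*Appendix, S.2*). By allowing $\ell_S$ and $\ell_T$ to vary, we also cover affine maps with a Gaussian kernel for any data with a finite mean.

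## Identifiability Condition

Sites may also differ through population characteristics $E_P$ and selection bias $E_B$. Ref. 1 removes these differences by conditioning on covariates $Z$. This is the usual adjustment argument (13). We include it for completeness and claim no novelty for it. At site $u$, let $Q_u$ be the law of $Z$ among participants, and let $R_u(\cdot\mid z)$ be the law of the measurement $X$ given $Z=z$.

**Theorem 1.** *Suppose that the following hold.*

*i) At each site, $X$ is independent of $(E_P,E_B)$ given $Z$, as it is under d-separation.*

*ii) For some $\omega_0$ and all $z$, the maps $h^{\lambda_0}$ and $g^{\theta_0}$ carry $R_S(\cdot\mid z)$ and $R_T(\cdot\mid z)$ to the same law.*

*iii) The laws $Q_S$ and $Q_T$ overlap, so that we can fix a probability law $\nu$ with a density with respect to each.*

*Then the laws $P_u^\nu=\int R_u(\cdot\mid z)\,\nu(dz)$ are determined by the observed distributions, and $\omega_0$ matches them. In particular, $\omega_0$ is identified if it is the only matching parameter.*

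The proof is in *Appendix, S.3*, where we also explain why overlap must be understood in this sense. From here on, we consider sites that differ only by distributional shift.

## Estimating and Testing the Correction

Let $H_0$ be the hypothesis that $h^{\lambda_0}(X_S)$ and $g^{\theta_0}(X_T)$ have the same law for some $\omega_0\in\Omega$, and let $H_A$ be its negation. By A1, $H_0$ holds exactly when $M$ has a zero. Put

$$\sigma^2=\kappa\left(\frac1{n_S}+\frac1{n_T}\right)\le\frac{2\kappa}{n}.$$

Limits are taken as $n\to\infty$, with no restriction on $n_S/n_T$.

**Theorem 2.** *Assume A1–A3 and $H_0$. Then*

$$M(\hat\omega)=O_P\big(\sqrt{\log n/n}\big).$$

*If $\omega_0$ is unique, then $\hat\omega\to\omega_0$ in probability.*

**Theorem 3.** *Assume A1–A3. Under $H_0$, we have $\hat M_{\rm best}=O_P(n^{-1/2})$. Under $H_A$, we have $\Delta>0$ and*

$$|\hat M_{\rm best}-\Delta|=O_P\big(\sqrt{\log n/n}\big).$$

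*For $\alpha\in(0,1)$, the test that rejects when $\hat M_{\rm best}>\sigma/\sqrt\alpha$ has level at most $\alpha$ and power tending to one.*

Since $(\log t)/t$ decreases for $t\ge3$, these are the rates that ref. 1 writes as maxima over the two sites.

**One-Sided Reduction.** Both theorems are proved together in *Appendix, S.1*. Minimization can be misled when a bad parameter looks good or when the best parameter looks bad. The second possibility concerns a single point. To exclude the first, let $f_\omega=\mu(\omega)/M(\omega)$ be the witness function, with $f_\omega=0$ if $M(\omega)=0$. Then

$$
\hat M(\omega)\ge\langle f_\omega,\hat\mu(\omega)\rangle,\qquad \mathbb E\langle f_\omega,\hat\mu(\omega)\rangle=M(\omega). \tag{2}
$$

The witness does not depend on the sample. Thus $\hat M(\omega)$ dominates a sum of independent real variables whose mean is exactly $M(\omega)$. Table 1 shows what this saves.

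**Table 1. Ingredients of three routes to Theorems 2 and 3**

| Ingredient | Via ref. 3 | Via refs. 5 and 6 | Here |
|---|---|---|---|
| Symmetrization and Rademacher averages | Yes | No | No |
| Martingale concentration of a norm | Yes | Yes | No |
| Moment bound for the embedding error | Every grid point | Every grid point | One point |
| Hoeffding's lemma and one grid | Yes | Yes | Yes |

**Sharper Rates.** The proof uses a second moment for the upper tail, which explains the factor $\alpha^{-1/2}$ in the threshold. The next statement improves this dependence and removes $\log n$. It plays no part in the proof of Theorems 2 and 3.

**Proposition 1.** *Assume A1–A3 with constant $\ell_S$ and $\ell_T$. For $\alpha\in(0,1)$, set*

$$q=\big\lceil\max\{d/r,\ \log(1/\alpha)\}\big\rceil,\qquad C=4\sqrt\kappa+\frac{2(\ell_S+\ell_T)(2D)^r}{2^{r/2}-1}.$$

*With probability at least $1-\alpha$, we have $\sup_\Omega\|\hat\mu-\mu\|\le eC\sqrt{q/n}$. Hence every rate in Theorems 2 and 3 becomes $O_P(n^{-1/2})$.*

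The proof is in *Appendix, S.4*.

## Discussion

The guarantees for MMD-based shift correction rest on an asymmetry. Uniform control is needed only for the lower tail of a norm, and that tail can be bounded in one fixed direction. The witnesses need not vary continuously with the parameter, because we round to the grid before projecting. Some control of the transformation class is unavoidable, as an example in *Appendix, S.2* shows. We have not studied the averaged subsampling estimator or the jackknife variance formula of ref. 1.

## Appendix

### S.1. Proof of Theorems 2 and 3

Besides Markov's inequality, we use only Hoeffding's (10): if $W_k\in[-c_k,c_k]$ are independent real variables and $\sum_k c_k^2=\sigma^2$, then for $t>0$,

$$\mathbb P\Big(\sum_k(\mathbb EW_k-W_k)>t\Big)\le e^{-t^2/(2\sigma^2)}. \tag{3}$$

To recall its proof, the function $s\mapsto\log\mathbb Ee^{s(\mathbb EW_k-W_k)}$ and its derivative vanish at zero. Its second derivative is the variance of $W_k$ under a tilted law, which is at most $c_k^2$. The function is therefore at most $s^2c_k^2/2$. Independence and Markov's inequality with $s=t/\sigma^2$ give Eq. **3**.

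Write Eq. **1** as $\hat\mu(\omega)=\sum_kY_k(\omega)$, with one term per observation. The terms are independent, and $\|Y_k\|\le c_k$, where $c_k$ is $\sqrt\kappa/n_S$ or $\sqrt\kappa/n_T$. Thus $\sum_k c_k^2=\sigma^2$. Put

$$\hat L=\frac1{n_S}\sum_i\ell_S(x_S^i)+\frac1{n_T}\sum_j\ell_T(x_T^j),\qquad L=\mathbb E\hat L.$$

The number $L$ is finite and does not depend on the sample sizes. By A3,

$$|\hat M(\omega)-\hat M(\omega')|\le\hat L|\omega-\omega'|^r,\qquad |M(\omega)-M(\omega')|\le L|\omega-\omega'|^r. \tag{4}$$

In particular, $M$ attains its minimum $\Delta$ at some nonrandom $\omega_*$. Fix $\alpha\in(0,1)$.

**Step 1: An upper bound at one point.** Independent centered vectors are orthogonal in expectation, so

$$\mathbb E\|\hat\mu(\omega_*)-\mu(\omega_*)\|^2=\sum_k\big(\mathbb E\|Y_k(\omega_*)\|^2-\|\mathbb EY_k(\omega_*)\|^2\big)\le\sigma^2.$$

By Markov's inequality, with probability at least $1-\alpha$,

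$$\hat M_{\rm best}\le\hat M(\omega_*)\le\Delta+\sigma/\sqrt\alpha. \tag{5}$$

**Step 2: A lower bound at any fixed point.** Apply Eq. **3** to $W_k=\langle f_\omega,Y_k(\omega)\rangle\in[-c_k,c_k]$. By Eq. **2**,

$$\mathbb P\big(M(\omega)>\hat M(\omega)+t\big)\le e^{-t^2/(2\sigma^2)}.$$

**Step 3: Rounding.** Cut the cube in A2 into $N=\lceil Dn^{1/r}\rceil^d$ cells of side at most $n^{-1/r}$. Choose a point of $\Omega$ in each cell that meets $\Omega$. By Step 2 and a union bound, with probability at least $1-\alpha$ all chosen points satisfy $M\le\hat M+\sigma\sqrt{2\log(N/\alpha)}$. On this event, Eq. **4** gives

$$M\le\hat M+\rho\ \text{ on all of }\Omega,\qquad\text{where }\ \rho=\sigma\sqrt{2\log(N/\alpha)}+\frac{L+\hat L}{n}. \tag{6}$$

**Conclusion.** By Eqs. **5** and **6**, with probability at least $1-2\alpha$,

$$\boxed{\ \Delta\le M(\hat\omega)\le\hat M_{\rm best}+\rho\le\Delta+\sigma/\sqrt\alpha+\rho.\ }$$

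Here $\sigma=O(n^{-1/2})$. Also $\rho=O_P(\sqrt{\log n/n})$, because $\log N=O(\log n)$ and $\hat L\ge0$ has fixed mean. Since $\alpha$ is arbitrary, both $M(\hat\omega)$ and $\hat M_{\rm best}$ lie within $O_P(\sqrt{\log n/n})$ of $\Delta$.

Under $H_0$, we have $\Delta=0$. This gives the rate in Theorem 2, and Eq. **5** gives the null rate and the level in Theorem 3. Under $H_A$, we have $\Delta=M(\omega_*)>0$. The threshold tends to zero, so the power tends to one.

Finally, suppose that $\omega_0$ is the only zero of $M$, and let $\varepsilon>0$. By continuity, $M$ is bounded below by some $m_\varepsilon>0$ on the compact set $\{\omega\in\Omega:|\omega-\omega_0|\ge\varepsilon\}$. Hence $\mathbb P(|\hat\omega-\omega_0|\ge\varepsilon)\le\mathbb P(M(\hat\omega)\ge m_\varepsilon)\to0$. ∎

### S.2. Role of the Assumptions

The two examples below use the Gaussian kernel on $\mathbb R$, with $g$ the identity.

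**Closedness.** Suppose that $\Omega$ is only bounded. In Step 1, take $\omega_*=\omega_0$ under $H_0$, and otherwise take any point with $M(\omega_*)\le\Delta+\sigma$. All rates then hold for any $\hat\omega$ that minimizes $\hat M$ to within $O_P(n^{-1/2})$. The conclusion $\Delta>0$, however, can fail. If $P_S=P_T$ and $h^\lambda(x)=x+\lambda$ for $\lambda\in(0,1)$, then $H_A$ holds but $\Delta=0$.

**Uniformity.** When a population model is fitted to untransformed data, the triangle inequality makes a grid unnecessary (5, 6). That shortcut cannot work here, since the theorem is false without A3. Let $P_S$ be uniform on $[0,2\pi]$ and $P_T=\delta_0$. Put $h^\lambda(x)=\sin(\lceil1/\lambda\rceil x)$ for $0<\lambda\le1$, and $h^0=h^1$. All the variables $h^\lambda(X_S)$ have the same nondegenerate law, so $M$ is a positive constant. Yet Dirichlet's simultaneous approximation theorem supplies positive integers $k$ that make all the values $\sin(kx_S^i)$ arbitrarily close to zero. Thus $\inf\hat M=0$ for every sample.

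### S.3. Proof of Theorem 1

By condition *i*, the observed law at site $u$ is $Q_u(dz)R_u(dx\mid z)$. By condition *iii*, for every measurable set $B$,

$$P_u^\nu(B)=\mathbb E_u\Big[\mathbf 1_B(X)\,\frac{d\nu}{dQ_u}(Z)\Big],$$

which is determined by that law. Integrating condition *ii* against $\nu$ shows that $\omega_0$ matches $P_S^\nu$ and $P_T^\nu$. ∎

Ref. 1 describes overlap through an interval that has probability at least one half at each site. Read literally, this permits $Z\equiv0$ at $S$ and $Z\equiv1$ at $T$, in which case an additive effect of $Z$ cannot be distinguished from a site offset. Condition *iii* is the form of overlap that their subsampling procedure uses. A uniqueness condition is also needed, since the maps $x\mapsto x$ and $x\mapsto-x$ cannot be distinguished when the conditional laws are symmetric.

### S.4. Proof of Proposition 1

We combine the classical even moment count behind Khintchine's inequality with Kolmogorov's dyadic argument. Root-$n$ behavior for processes of this kind is itself classical (14). Write $[V]=(\mathbb E\|V\|^{2q})^{1/(2q)}$.

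If $\xi_1,\dots,\xi_m$ are independent centered vectors of norm at most $b$, then

$$\Big[\frac1m\sum_i\xi_i\Big]\le b\sqrt{eq/m}. \tag{7}$$

This is trivial for $q>m$. For $q\le m$, expand $\|\sum_i\xi_i\|^{2q}$ into products of $q$ inner products. A product in which some index occurs exactly once has mean zero. The other products use at most $q$ distinct indices, so there are at most $\binom mq q^{2q}\le(emq)^q$ of them. Each is at most $b^{2q}$, which proves Eq. **7**.

Put $V=\hat\mu-\mu$, $a=\sqrt{eq/n}$, and $L=\ell_S+\ell_T$. Applying Eq. **7** at each site gives

$$[V(\omega)]\le4\sqrt\kappa\,a,\qquad [V(\omega)-V(\omega')]\le2La\,|\omega-\omega'|^r.$$

For $k\ge0$, partition the cube into $2^{kd}$ dyadic cells, nested in $k$. Choose a point of $\Omega$ in each cell that meets $\Omega$, and let $\pi_k\omega$ be the point chosen in the cell of $\omega$. By continuity,

$$V(\omega)=V(\pi_0\omega)+\sum_{k\ge1}\big(V(\pi_k\omega)-V(\pi_{k-1}\omega)\big).$$

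At level $k$ there are at most $2^{kd}$ distinct increments, each between points at distance at most $2D\,2^{-k}$. Bounding the largest $2q$th power by the sum of these powers costs a factor $2^{kd/(2q)}\le2^{kr/2}$. Minkowski's inequality now gives

$$\Big[\sup_\Omega\|V\|\Big]\le4\sqrt\kappa\,a+2La(2D)^r\sum_{k\ge1}2^{-kr/2}=Ca.$$

By Markov's inequality, the supremum exceeds $\sqrt e\,Ca=eC\sqrt{q/n}$ with probability at most $e^{-q}\le\alpha$. The rates follow from $|\hat M_{\rm best}-\Delta|\le\sup\|V\|$ and $M(\hat\omega)-\Delta\le2\sup\|V\|$. ∎
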